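# Exact LMI conditions for the exponential stability of a PI plus reset integrator loop with time-delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies a linear plant with a constant delay, controlled by a proportional and integral controller with a reset integrator (PI+RI). The reset intervals vary arbitrarily in a bounded range $[\mathcal T_m,\mathcal T_M]$. We give a family of finite linear matrix inequality (LMI) conditions that is necessary and sufficient for uniform exponential stability. Every nonnegative decay rate lying at least $\varepsilon$ below the optimal one is certified at an order that is known in advance. For a fixed loop, the size of the test is $\varepsilon^{-O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))}$ if $\mathcal T_m>0$, and $\exp(\varepsilon^{-O(1)})$ if $\mathcal T_m=0$. The constants are large, so these bounds are of theoretical interest. We also exhibit stable PI+RI loops for which no positive quadratic functional decreases from each reset to the next.

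## 1. Introduction

A reset controller is a linear controller whose state, or part of it, is set to zero at certain instants. The idea goes back to Clegg [1]. Connecting a reset integrator in parallel with a PI controller gives the PI+CI controller [2] and, for a general resetting law, the PI+RI controller.

Davó, Gouaisbaut, Baños, Tarbouriech and Seuret [3] rewrote the delayed PI+RI loop as a sampled-data system. They combined looped functionals [4] with the Bessel–Legendre inequality [5] to obtain LMIs guaranteeing a decay rate $\alpha$ for all reset intervals in $[\mathcal T_m,\mathcal T_M]$. That criterion [3, Proposition 3] is only sufficient.

Converse results are known in neighbouring settings. Without delay, looped-functional conditions are necessary for the associated discrete-time stability conditions [6]. Without resets, the Bessel–Legendre LMIs are necessary at an estimated order [7], and Legendre approximation gives exact tests with supergeometric convergence [8]. The closest work covering both effects is that of Briat, Ferrante and Prieur [9]. It characterizes the uniform exponential stability of impulsive systems on Banach spaces, for $\mathcal T_m>0$, by the existence of a general Lyapunov functional. Its quadratic conditions, which lead to convex programs, are only sufficient for a range of dwell-times.

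This work gives an exact criterion made of finite LMIs, under the assumptions of [3]: a constant delay $h>0$ and $0\le\mathcal T_m\le\mathcal T_M<\infty$. Let $\alpha^*$ be the supremum of the decay rates that hold uniformly over all admissible reset sequences.

- Feasibility at a rate $\alpha\ge0$ proves that rate. At an explicit order, infeasibility proves $\alpha^*<\alpha+\varepsilon$. The order depends only on $\varepsilon$, the dimension, the dwell-time range, the delay and a bound on the data and on $\alpha$.
- If $\mathcal T_m>0$, the size of this test is quasi-polynomial in $1/\varepsilon$. For periodic resets, it has a single matrix unknown, of dimension $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$.
- Over a compact box of gains, polynomially many tests in $1/\varepsilon$ find a controller with rate $\alpha$ whenever the rate $\alpha+2\varepsilon$ is achievable. This addresses, for the decay rate, the design question raised in [3].
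- Some stable loops are out of reach of every quadratic functional that decreases between resets, and hence of the method of [3] at every order.

The proof has two main ingredients. The first is a finite-dimensional model whose basis follows the reset instants, so that the truncation error is factorially small although the solutions are not smooth. The second is an explicit polynomial bound on the overshoot of a stable loop. For matrices, a uniform polynomial bound on products was conjectured by Epperlein and Wirth [10] and is proved by Colbrook and Stepaniants [11, Theorem 2.1]. Its exponent grows with the dimension, and the dimension of our model grows with the accuracy. We therefore prove a bound directly in infinite dimension. The passage from bounded matrix products to LMIs, through symmetric powers and John's ellipsoid, is a known technique [12, 13, 14].

Section 2 states the problem. Section 3 contains the criterion and its proof. Section 4 presents the example, and Section 5 concludes.

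*Notation:* $|\cdot|$ is the Euclidean norm or the spectral norm. The space $\mathcal C=\mathcal C([-h,0],\mathbb R^n)$ carries the maximum norm $\|\cdot\|$, and the same symbol denotes operator norms. We write $X_t(\theta)=X(t+\theta)$ for $\theta\in[-h,0]$. Symmetric matrices are ordered by positive semidefiniteness. For $A\in\mathbb R^{d\times d}$, the matrix $A^{[p]}$ represents $A^{\otimes p}$ on symmetric tensors, in an orthonormal basis. Its dimension is $\binom{d+p-1}{p}$, and it satisfies $(AB)^{[p]}=A^{[p]}B^{[p]}$ and $|A^{[p]}|=|A|^p$. An empty product is the identity.

## 2. Problem statement

The plant has state $x_p\in\mathbb R^{n_p}$, one input and one output. The loop is

$$
\begin{aligned}
&\dot x_p=A_px_p+B_p\big((1-p_r)x_i+p_rx_{ri}+k_pu_r\big),\qquad u_r(t)=-C_px_p(t-h),\\
&\dot x_i=\dot x_{ri}=k_iu_r\ \text{ between resets},\qquad x_{ri}(t_k^+)=0\quad(k\ge1),
\end{aligned}\tag{1}
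$$

where $h>0$, $k_p$ and $k_i$ are the PI gains, and $p_r\in[0,1]$ is the reset ratio. Fix $0\le\mathcal T_m\le\mathcal T_M$ with $0<\mathcal T_M<\infty$. A strictly increasing sequence of reset instants is *admissible* if

$$
t_0=0,\qquad T_k:=t_{k+1}-t_k\in[\mathcal T_m,\mathcal T_M],\qquad t_k\to\infty. \tag{2}
$$

### 2.1. PI+RI as a sampled-data system

We recall the reformulation of [3]. On $(t_k,t_{k+1}]$, the difference $x_i-x_{ri}$ equals $x_i(t_k)$. Hence $X=(x_p,x_i)\in\mathbb R^n$, with $n=n_p+1$, satisfies

$$
\dot X(t)=\Lambda X(t)+\Lambda_dX(t-h)+\Lambda_sX(t_k),\quad t\in(t_k,t_{k+1}],\qquad X_0=\phi\in\mathcal C, \tag{3}
$$

where

$$
\Lambda=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix},\quad
\Lambda_d=\begin{bmatrix}-k_pB_pC_p&0\\-k_iC_p&0\end{bmatrix},\quad
\Lambda_s=\begin{bmatrix}0&-p_rB_p\\0&0\end{bmatrix}.
$$

This holds from $k=0$ if $x_{ri}(0)=0$. A nonzero $x_{ri}(0)$ only adds a constant input on $[0,t_1]$, and $t_1\le\mathcal T_M$. Thus (1) and (3) have the same uniform decay rates. Propositions 3–5 below hold for arbitrary matrices $\Lambda,\Lambda_d,\Lambda_s$. The *base system* is (3) with $\Lambda_s=0$.

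### 2.2. The optimal decay rate

**Definition 1.** System (3) *has decay rate* $\alpha$ if there is a constant $C$ such that

$$
\|X_t\|\le Ce^{-\alpha t}\|\phi\|
$$

for all $t\ge0$, all $\phi\in\mathcal C$ and all admissible sequences. The supremum of these real numbers $\alpha$ is denoted by $\alpha^*$. The system is *uniformly exponentially stable* if $\alpha^*>0$.

In [3], initial conditions belong to the space $W[-h,0]$ of absolutely continuous functions with square integrable derivative. This gives the same decay rates, because $X_t$ is Lipschitz for $t\ge h$, with a constant controlled by $\|\phi\|$. A decay rate in the sense of Definition 1 is valid for every time- or state-dependent resetting law that satisfies (2). Necessity always refers to the whole class (2).

A *word* is a finite list $u=(T_0,\dots,T_{r-1})$ of positive numbers in $[\mathcal T_m,\mathcal T_M]$. Its *duration* is $\tau_u=T_0+\dots+T_{r-1}$. It defines the linear operator $\Phi_u:\phi\mapsto X_{\tau_u}$ on $\mathcal C$. Concatenation of words corresponds to composition of operators. Since $\mathcal T_M<\infty$, the system has decay rate $\alpha$ if and only if the operators

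$$
\Psi_u=e^{\alpha\tau_u}\Phi_u
$$

are uniformly bounded.

## 3. Exponential stability analysis

In this section time is rescaled so that $h=1$. We fix $\alpha\ge0$ and a number

$$
a\ge\max\{1,\ \alpha,\ |\Lambda|+|\Lambda_d|+|\Lambda_s|\}. \tag{4}
$$

### 3.1. Preliminaries

If a locally integrable input $f$ is added to the right-hand side of (3), or of the base system, Gronwall's inequality gives

$$
\|X_t\|\le e^{at}\Big(\|\phi\|+\int_0^t|f|\Big). \tag{5}
$$

If $f=0$, we also have $|\dot X(t)|\le ae^{at}\|\phi\|$ for almost every $t\ge0$. The first proposition is a standard perturbation estimate.

**Proposition 1.** *Suppose that every product of $k\ge0$ operators from a family $\mathcal A$ has norm at most $\kappa\gamma^k$. If each $A_j'$ is within distance $\eta$ of an element of $\mathcal A$, then*

$$
\|A_k'\cdots A_1'\|\le\kappa(\gamma+\kappa\eta)^k .
$$

*Proof.* Write each $A'_j$ as an element of $\mathcal A$ plus an error, and expand the product. A term with $i$ errors has norm at most $\kappa^{i+1}\gamma^{k-i}\eta^i$, and there are $\binom ki$ such terms. ∎

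The next result turns an unknown bound on products into an explicit one.

**Proposition 2.** *Let $\mathcal A$ be a family of linear operators on a real inner product space, and suppose that its finite products are uniformly bounded. Assume that there are $L>1$ and a subspace $\mathcal E$ of finite dimension $d_0\ge1$ such that*

$$
\|Ax\|\le L\|x\|,\qquad \operatorname{dist}(Ax,\mathcal E)\le\tfrac12\|x\|
$$

*for all $A\in\mathcal A$ and all $x$. Set $q=10d_0\lceil\ln L\rceil$. Then, for all $g\ge2$, $k\ge0$ and $A_j\in\mathcal A$,*

$$
\|A_k\cdots A_1\|\le g^q\,e^{9qk/g}. \tag{6}
$$

*Proof.* For $\gamma\ge1$, call a norm $\nu$ a *$(\kappa,\gamma)$-norm* if

$$
\kappa^{-1}\|x\|\le\nu(x)\le\|x\|,\qquad \nu(Ax)\le\gamma\nu(x)\quad(A\in\mathcal A).
$$

The first two steps show that $\kappa$ can be halved at a small cost in $\gamma$. In these steps, $\nu$ is a $(\kappa,\gamma)$-norm and $b=\kappa^{1/q}\ge2$.

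**1) Selection of a scale.** For $0\le i<q$, put

$$
\nu_i(x)=\max\{\nu(x),\,b^{-i}\|x\|\},\qquad \mathcal B_i=\{x:\nu_i(x)\le b^{-i}\}.
$$

We claim that, for some $i$, every vector $Ax$ with $A\in\mathcal A$ and $x\in\mathcal B_i$ can be written as

$$
Ax=y'+y'',\qquad \|y'\|\le1,\qquad \nu(y'')\le2\gamma b^{-i-1}. \tag{7}
$$

Suppose not. For each $i$, choose such a vector $y_i$ with no decomposition (7). Then $\|y_i\|\le L$, $\operatorname{dist}(y_i,\mathcal E)\le1/2$ and $\nu(y_i)\le\gamma b^{-i}$.

If $|c_j|\le1$ for all $j>i$, then $\nu(\sum_{j>i}c_jy_j)\le2\gamma b^{-i-1}$, and so $\|y_i-\sum_{j>i}c_jy_j\|>1$. Therefore, for arbitrary real coefficients,

$$
\Big\|y_i-\sum_{j>i}c_jy_j\Big\|^2+\sum_{j>i}c_j^2>1 .
$$

Let $G$ be the Gram matrix of $y_0,\dots,y_{q-1}$, and let $(e_i)$ be the standard basis of $\mathbb R^q$. The vectors $(y_i,e_i)$ have Gram matrix $I+G$. Each has squared distance at least $2$ from the span of the later ones. Hence $\det(I+G)\ge2^q$.

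We bound this determinant from above as in the elliptical potential argument of online learning (see, e.g., [15]). Orthogonal projection onto $\mathcal E$ gives $G=G_1+G_2$, with $G_1,G_2\ge0$ and

$$
\operatorname{rank}G_1\le d_0,\qquad \operatorname{tr}G_1\le qL^2,\qquad \operatorname{tr}G_2\le q/4 .
$$

Put $m=q/d_0$, so that $m\ge10$ and $2\ln L\le0.2m$. Then $\ln(1+m)\le0.24m$, and

$$
\ln\det(I+G)\le\ln\det(I+G_1)+\operatorname{tr}G_2\le d_0\ln(1+mL^2)+q/4\le0.69\,q<q\ln2 .
$$

This contradiction proves the claim.

**2) Construction of a better norm.** With the index $i$ of Step 1, define

$$
\nu'(x)=\inf\{\nu_i(x')+2\nu(x''):\ x=x'+x''\}.
$$

Then $\nu'\le\nu_i\le\|\cdot\|$. Since $b^{-i}\ge b/\kappa\ge2/\kappa$, we also have $\nu'\ge(2/\kappa)\|\cdot\|$.

For $x\in\mathcal B_i$, the decomposition (7) gives $\nu(y')\le\gamma b^{-i}(1+2/b)$ and $b^{-i}\|y'\|\le\gamma b^{-i}$. Thus

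$$
\nu'(Ax)\le\nu_i(y')+2\nu(y'')\le\gamma(1+6/b)\,b^{-i}.
$$

By homogeneity, $\nu'(Ax)\le\gamma(1+6/b)\nu_i(x)$ for all $x$. Moreover, $\nu'(Ax)\le2\nu(Ax)\le2\gamma\nu(x)$. Apply the first inequality to $x'$ and the second to $x''$, and take the infimum. This shows that $\nu'$ is a $(\kappa/2,\ \gamma(1+6/b))$-norm.

**3) Iteration.** Choose an integer $J\ge1$ such that $\kappa=2^Jg^q$ bounds the norms of all products. Then $\nu(x)=\kappa^{-1}\sup_\Pi\|\Pi x\|$, with the supremum over all products $\Pi$, is a $(\kappa,1)$-norm. Applying Steps 1 and 2 a total of $J$ times gives a $(g^q,\gamma)$-norm with

$$
\ln\gamma\le\frac6g\sum_{j\ge1}2^{-j/q}\le\frac{6q}{g\ln2}\le\frac{9q}{g}.
$$

This proves (6). ∎

To apply this result to (3), set

$$
L=\big\lceil2a^2e^{3a(2+\mathcal T_M)}\big\rceil,\qquad q=10n(L+1)\lceil\ln L\rceil,\qquad \kappa_\varepsilon=L^2(9q/\varepsilon)^q. \tag{8}
$$

**Proposition 3.** *If $0<\varepsilon\le1$ and $\alpha+\varepsilon\le\alpha^*$, then every word $u$ satisfies*

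$$
\|\Psi_u\|\le\kappa_\varepsilon e^{-\varepsilon\tau_u/2}.
$$

*Proof.* Fix $0\le\beta<\alpha+\varepsilon$, so that $\beta\le2a$ and $\beta<\alpha^*$. Consider the family

$$
\mathcal A=\{e^{\beta\tau_u}\Phi_u:\ 2\le\tau_u\le2+\mathcal T_M\}.
$$

Equip $\mathcal C$ with the inner product norm $\|\phi\|_2^2=|\phi(0)|^2+\int_{-1}^0|\phi|^2$. Note that $\|\phi\|_2\le\sqrt2\|\phi\|$. For $t\ge0$, Gronwall's inequality gives

$$
|X(t)|\le e^{at}\Big(|\phi(0)|+a\int_{-1}^0|\phi|\Big)\le\sqrt2\,ae^{at}\|\phi\|_2 .
$$

Hence $|\dot X(t)|\le\sqrt2\,a^2e^{at}\|\phi\|_2$ for almost every $t\ge1$. For $A\in\mathcal A$, both the maximum norm and the Lipschitz constant of $A\phi$ are therefore at most $(L/\sqrt2)\|\phi\|_2$. In particular, $\|A\phi\|_2\le L\|\phi\|_2$.

Let $\mathcal E$ be the space of continuous piecewise affine functions on the uniform partition of $[-1,0]$ into $L$ intervals. Its dimension is $n(L+1)$. Interpolation approximates $A\phi$ within $\|\phi\|_2/(2\sqrt2)$ in the maximum norm, and so within $\|\phi\|_2/2$ in the norm $\|\cdot\|_2$.

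The products of $\mathcal A$ are bounded for $\|\cdot\|$ because $\beta<\alpha^*$. They are also bounded for $\|\cdot\|_2$, because the first factor satisfies $\|A\phi\|\le(L/\sqrt2)\|\phi\|_2$. Thus Proposition 2 applies. Taking $g=9q/\varepsilon$, and using the last factor to return to the maximum norm, we obtain

$$
\|A_k\cdots A_1\|\le Lg^qe^{\varepsilon k}.
$$

Any word $u$ splits into $k\le\tau_u/2$ words with durations in $[2,2+\mathcal T_M]$, followed by a remainder of duration less than $2$. By (5), the remainder contributes a factor of at most $e^{6a}\le L$. Hence $e^{\beta\tau_u}\|\Phi_u\|\le\kappa_\varepsilon e^{\varepsilon\tau_u/2}$. Letting $\beta$ tend to $\alpha+\varepsilon$ completes the proof. ∎

### 3.2. A finite-dimensional model

Fix integers $N,M\ge1$ and define

$$
\begin{gathered}
\delta=\frac{\mathcal T_M-\mathcal T_m}{M},\qquad H=N+2\mathcal T_M,\qquad \Theta=e^{aH},\\
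\mu=2\Theta^5,\qquad \eta=\mu\Big(\frac{a^N}{N!}+\delta\Big),\qquad \rho=\sqrt{2\mu\eta}.
\end{gathered}\tag{9}
$$

Let $\mathcal W$ be the finite set of words $w=(T_0,\dots,T_{r-1})$ whose letters are positive elements of $\{\mathcal T_m+i\delta:0\le i\le M\}$ and whose instants satisfy $t_{r-1}<N\le t_r=\tau_w$.

Let $Y$ be the solution of the base system with $Y_0=\phi$. Let $S$ be the matrix step response defined by

$$
\dot S(t)=\Lambda S(t)+\Lambda_dS(t-1)+\Lambda_s\quad(t>0),\qquad S(t)=0\quad(t\le0).
$$

By linearity, the solution of (3) along $w$ is

$$
X(t)=Y(t)+\sum_{j<r}\big(S(t-t_j)-S(t-t_{j+1})\big)X(t_j),\qquad t\le\tau_w. \tag{10}
$$

Induction on $i$ shows that $Y$ is of class $C^i$ on $[i-1,\infty)$, with

$$
|Y^{(i)}(t)|\le a^i\Theta\|\phi\|\qquad(i-1\le t\le H). \tag{11}
$$

We can therefore define linear maps $F_w:\mathcal C\to\mathbb R^{n(N+r)}$ and $E_w:\mathbb R^{n(N+r)}\to\mathcal C$ by

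$$
F_w\phi=e^{\alpha\tau_w}\Big(\big(Y^{(i)}(\tau_w)/i!\big)_{0\le i<N},\ \big(\sqrt{T_j}\,X(t_j)\big)_{0\le j<r}\Big),
$$

$$
E_w(y,z)(\theta)=\sum_{i<N}y_i\theta^i+\sum_{j<r}\frac{S(\tau_w+\theta-t_j)-S(\tau_w+\theta-t_{j+1})}{\sqrt{T_j}}\,z_j .
$$

Let $d$ be the largest of the dimensions $n(N+r)$. After padding with zeros, all these maps use the same space $\mathbb R^d$. The model consists of the matrices

$$
A_{vw}=F_vE_w\in\mathbb R^{d\times d},\qquad v,w\in\mathcal W. \tag{12}
$$

Their entries are obtained by the method of steps, that is, by solving finitely many linear ordinary differential equations with piecewise exponential-polynomial inputs.

**Proposition 4.** *The following statements hold.*

1. *For $v,w\in\mathcal W$, we have $\|E_w\|\,\|F_v\|\le\mu$ and $\|\Psi_w-E_wF_w\|\le\eta$.*
2. *Every admissible sequence begins with a word $u$ such that $1\le\tau_u\le H$ and $\|\Psi_u-E_wF_w\|\le\eta$ for some $w\in\mathcal W$.*

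*Proof.* **1) Truncation.** By (5) and (11),

$$
\|F_v\|\le\Theta^2(e^{2a}+H)^{1/2}\le\sqrt2\,\Theta^3 .
$$

The second sum in $E_w(y,z)$ is the response of the base system, from zero initial data, to the input equal to $\Lambda_sz_j/\sqrt{T_j}$ on $(t_j,t_{j+1}]$. This input has $L^1$ norm at most $a\sqrt H|z|$. Hence

$$
\|E_w\|\le(N+a^2H\Theta^2)^{1/2}\le\sqrt2\,\Theta^2 .
$$

By (10), $(\Psi_w-E_wF_w)\phi$ equals $e^{\alpha\tau_w}$ times the Taylor remainder of $Y$ at $\tau_w$. Since $[\tau_w-1,\tau_w]\subset[N-1,H]$, estimate (11) yields

$$
\|\Psi_w-E_wF_w\|\le\Theta^2a^N/N! . \tag{13}
$$

This proves the first statement.

**2) Rounding of the reset instants.** Given an admissible sequence, put

$$
\hat t_j=j\mathcal T_m+\delta\big\lfloor(t_j-j\mathcal T_m)/\delta\big\rfloor ,
$$

or $\hat t_j=t_j$ if $\delta=0$. Then $0\le t_j-\hat t_j\le\delta$, and each difference $\hat t_{j+1}-\hat t_j$ has the form $\mathcal T_m+i\delta$ with $0\le i\le M$.

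Let $r$ be the first index with $\hat t_r\ge N$. Let $u=(T_0,\dots,T_{r-1})$, and let $w$ list the nonzero differences among $\hat t_0,\dots,\hat t_r$. Then $w\in\mathcal W$ and

$$
N\le\tau_w\le\tau_u\le\tau_w+\delta\le H .
$$

Define $\sigma(t)=\max\{t_j:t_j\le t,\ j\le r\}$, and define $\hat\sigma$ in the same way from the $\hat t_j$. We have $\sigma(t)-\delta\le\hat\sigma(t)\le\sigma(t+\delta)$. Since $\sigma$ is nondecreasing and takes values in $[0,H]$,

$$
\int_0^{\tau_w}|\sigma-\hat\sigma|\le\int_0^{\tau_w}\big(\delta+\sigma(t+\delta)-\sigma(t)\big)\,dt\le2H\delta .
$$

This estimate does not depend on the number of resets, so it also covers $\mathcal T_m=0$.

Let $X$ and $\hat X$ be the solutions along $u$ and $w$ with the same initial condition, where $\|\phi\|\le1$. The function $X$ is $a\Theta$-Lipschitz on $[0,\tau_u]$. The difference $X-\hat X$ solves (3) along $w$, with zero initial data and the input $\Lambda_s\big(X(\sigma(t))-X(\hat\sigma(t))\big)$. Consequently,

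$$
\|X_{\tau_w}-\hat X_{\tau_w}\|\le2a^2H\Theta^2\delta,\qquad
\|X_{\tau_u}-X_{\tau_w}\|\le a\Theta\delta,\qquad
|e^{\alpha\tau_u}-e^{\alpha\tau_w}|\le a\Theta\delta .
$$

Using $a\le a^2H\le\Theta$ and $\Theta>2$, we obtain

$$
\|\Psi_u-\Psi_w\|\le(2a^2H\Theta^3+2a\Theta^2)\delta\le\mu\delta .
$$

Together with (13), this proves the second statement. ∎

### 3.3. Main result

For an integer $p\ge1$, let $D=\binom{d+p-1}{p}$. Consider the following LMIs in symmetric matrices $P_w\in\mathbb R^{D\times D}$:

$$
\rho^{2p}I\le P_w\le I,\qquad w\in\mathcal W, \tag{14}
$$

$$
\big(A_{vw}^{[p]}\big)^\top P_v\,A_{vw}^{[p]}\le(1-\rho)^{2p}P_w,\qquad v,w\in\mathcal W. \tag{15}
$$

Their *size* is $(\#\mathcal W)^2D^2$. Up to a constant factor, it bounds both the number of scalar unknowns and the number of entries of the constraints.

**Proposition 5.** *Let $h=1$ and $\alpha\ge0$, and use the constants (4), (8) and (9).*

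**(i) Sufficiency.** *If $\rho\le1/2$ and (14)–(15) are feasible, then every solution of (3) with an admissible reset sequence satisfies*

$$
\|X_t\|\le\frac{2\mu\Theta^2}{\rho}\,e^{-\alpha t}\|\phi\|,\qquad t\ge0 .
$$

**(ii) Necessity.** *Let $0<\varepsilon\le1$ and $\alpha+\varepsilon\le\alpha^*$. If*

$$
16\mu\kappa_\varepsilon\rho\le\varepsilon \tag{16}
$$

*and*

$$
4\ln D\le\varepsilon p, \tag{17}
$$

*then $\rho\le1/2$ and (14)–(15) are feasible. If $\mathcal T_m=\mathcal T_M$, the same conclusion holds with $p=1$ under (16) alone.*

**(iii) Size.** *Take $M=N!$, where $N$ is the least positive integer for which (16) then holds, and take $p=\lceil(4d/\varepsilon)^2\rceil$. This $N$ exists and (17) holds. Put $\ell=\ln(1/\varepsilon)$. As $\varepsilon\to0$, we have $N=O(\ell/\ln\ell)$, and the size of the LMIs is at most*

$$
\exp\big(O(\ell^2/\ln\ell)\big)\ \text{ if }\mathcal T_m>0,\qquad\quad \exp\big(\varepsilon^{-O(1)}\big)\ \text{ if }\mathcal T_m=0 .
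$$

*If $\mathcal T_m=\mathcal T_M$ and $p=1$, there is one matrix unknown, of dimension $O(\ell/\ln\ell)$. The implied constants depend only on $n$, $a$, $\mathcal T_m$ and $\mathcal T_M$.*

*In particular, (3) is uniformly exponentially stable if and only if (14)–(15) are feasible, with $\rho\le1/2$, for some $\alpha>0$ and some $N,M,p$. In that case, the supremum of the certified rates is $\alpha^*$.*

*Proof.* Write $\hat\Psi_w=E_wF_w$. The proof is divided into four steps.

**1) Sufficiency.** Chaining (15) and using (14) and $|A^{[p]}|=|A|^p$, we obtain

$$
|A_{w_kw_{k-1}}\cdots A_{w_2w_1}|\le\rho^{-1}(1-\rho)^{k-1}.
$$

For $k\ge1$, we have $\hat\Psi_{w_k}\cdots\hat\Psi_{w_1}=E_{w_k}A_{w_kw_{k-1}}\cdots A_{w_2w_1}F_{w_1}$. Since $\rho\le1/2$, it follows that

$$
\|\hat\Psi_{w_k}\cdots\hat\Psi_{w_1}\|\le\frac{2\mu}{\rho}(1-\rho)^k,\qquad k\ge0 .
$$

By repeated use of Proposition 4, any admissible sequence splits into words $u_1,u_2,\dots$ with durations in $[1,H]$, such that each $\Psi_{u_j}$ is within $\eta$ of some $\hat\Psi_{w_j}$. By (9), $(2\mu/\rho)\eta=\rho$. Proposition 1 therefore gives

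$$
\|\Psi_{u_k}\cdots\Psi_{u_1}\|\le2\mu/\rho,\qquad k\ge0 .
$$

Within one of these words, $e^{\alpha t}\|X_t\|$ grows by a factor of at most $\Theta^2$, by (5). This proves (i).

**2) Decay of the model.** Assume the hypotheses $\alpha+\varepsilon\le\alpha^*$ and (16) of (ii). Then $\rho\le\varepsilon/16$. Also $\eta\le\rho$, so $\kappa_\varepsilon\eta\le\varepsilon/16$.

The words of $\mathcal W$ have duration at least $1$. By Proposition 3, a product of $k$ operators $\Psi_w$ has norm at most $\kappa_\varepsilon e^{-\varepsilon k/2}$. Put $\lambda=1-\varepsilon/4$. Since $e^{-\varepsilon/2}\le1-3\varepsilon/8$, Propositions 1 and 4 show that a product of $k$ operators $\hat\Psi_w$ has norm at most $\kappa_\varepsilon\lambda^k$.

For $k\ge1$, we have $A_{w_kw_{k-1}}\cdots A_{w_1w_0}=F_{w_k}\hat\Psi_{w_{k-1}}\cdots\hat\Psi_{w_1}E_{w_0}$. Hence, with $\Gamma=\frac43\mu\kappa_\varepsilon$,

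$$
|A_{w_kw_{k-1}}\cdots A_{w_1w_0}|\le\Gamma\lambda^k\quad(k\ge0),\qquad \Gamma\rho\le\varepsilon/12 . \tag{18}
$$

**3) Construction of the matrices $P_w$.** This step follows [13, 14]. For $w\in\mathcal W$, define a norm on $\mathbb R^D$ by

$$
\nu_w(\xi)=\sup_{k\ge0}\ \sup_{w_1,\dots,w_k\in\mathcal W}\lambda^{-pk}\big|(A_{w_kw_{k-1}}\cdots A_{w_1w})^{[p]}\xi\big| .
$$

By (18),

$$
|\xi|\le\nu_w(\xi)\le\Gamma^p|\xi|,\qquad \nu_v(A_{vw}^{[p]}\xi)\le\lambda^p\nu_w(\xi).
$$

John's theorem [16] states that every norm $\nu$ on $\mathbb R^D$ admits a matrix $Q>0$ with $\nu(\xi)^2\le\xi^\top Q\xi\le D\nu(\xi)^2$. Let $Q_w$ be such a matrix for $\nu_w$. Then

$$
I\le Q_w\le D\Gamma^{2p}I,\qquad \big(A_{vw}^{[p]}\big)^\top Q_vA_{vw}^{[p]}\le D\lambda^{2p}Q_w .
$$

Condition (17) means that $D^{1/(2p)}\le e^{\varepsilon/8}$. Moreover,

$$
e^{\varepsilon/8}\lambda\le e^{-\varepsilon/8}\le1-\varepsilon/16\le1-\rho,\qquad e^{\varepsilon/8}\Gamma\le1/\rho .
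$$

Thus $P_w=\rho^{2p}Q_w$ solves (14)–(15).

If $\mathcal T_m=\mathcal T_M$, then $\mathcal W$ has a single element $w$. Put $A=A_{ww}$ and

$$
Q=\sum_{k\ge0}(1-\rho)^{-2k}(A^k)^\top A^k .
$$

Since $\lambda/(1-\rho)\le1-3\varepsilon/16$, estimate (18) gives

$$
I\le Q\le\frac{16\Gamma^2}{3\varepsilon}I\le\rho^{-2}I .
$$

Also $A^\top QA\le(1-\rho)^2Q$. Hence $P_w=\rho^2Q$ is a solution with $p=1$. This proves (ii).

**4) Size of the LMIs.** With $M=N!$, formulas (8) and (9) give

$$
\mu\rho\le e^{O(N)}/\sqrt{N!},\qquad \ln(\kappa_\varepsilon/\varepsilon)=(q+1)\ell+O(1).
$$

So (16) holds for all large $N$. By Stirling's formula, the least such $N$ satisfies $N=O(\ell/\ln\ell)$ and $\ln N!=O(\ell)$. Next, $D\le(p+1)^d$ and $\ln(p+1)\le\sqrt p$. Therefore $4\ln D\le4d\sqrt p\le\varepsilon p$, which is (17).

If $\mathcal T_m>0$, a word of $\mathcal W$ has at most $\lceil N/\mathcal T_m\rceil$ letters, and no word of $\mathcal W$ is a proper prefix of another. Hence $d=O(N)$ and

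$$
\ln\#\mathcal W\le\lceil N/\mathcal T_m\rceil\ln(M+1)=O(N\ell),\qquad \ln D\le d\ln(p+1)=O(N\ell).
$$

If $\mathcal T_m=0$, a word of $\mathcal W$ has at most $\lceil NM/\mathcal T_M\rceil=\varepsilon^{-O(1)}$ letters. The same counting gives $\ln\#\mathcal W+\ln D=\varepsilon^{-O(1)}$. This proves (iii).

Finally, every $\alpha\in[0,\alpha^*)$ is certified by (ii) and (iii) for small $\varepsilon$, and no $\alpha>\alpha^*$ is certified, by (i). ∎

The order in (iii) involves neither $\alpha^*$ nor an unknown overshoot constant. One test at that order therefore always gives a conclusion: either the loop has decay rate $\alpha$, or $\alpha^*<\alpha+\varepsilon$.

### 3.4. Choice of the gains

Fix the plant and let $\mathbf k=(k_p,k_i,p_r)$ range over a compact box $\mathcal K$. Choose $a\ge\alpha+1$ so that (4) holds throughout $\mathcal K$. The orders in Proposition 5(iii) are then the same for all $\mathbf k$.

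**Proposition 6.** *For $0<\varepsilon\le1$, there is an explicit grid of $O(\varepsilon^{-3(q+1)})$ points of $\mathcal K$ with the following property. If $\alpha^*(\mathbf k)\ge\alpha+2\varepsilon$ for some $\mathbf k\in\mathcal K$, then (14)–(15), at the orders of Proposition 5(iii), are feasible at some grid point. Every feasible grid point gives a loop with decay rate $\alpha$.*

*Proof.* The matrices in (3) are affine in $\mathbf k$. Hence there is a uniform grid of the stated cardinality such that each $\mathbf k$ has a grid point $\mathbf k'$ with

$$
\Delta:=|\Lambda-\Lambda'|+|\Lambda_d-\Lambda_d'|+|\Lambda_s-\Lambda_s'|\le\frac{\varepsilon}{4L\kappa_\varepsilon}.
$$

Suppose that $\alpha^*(\mathbf k)\ge\alpha+2\varepsilon$. Define $\Psi_u$ and $\Psi'_u$, for $\mathbf k$ and $\mathbf k'$, with the rate $\alpha+\varepsilon$ in place of $\alpha$. Consider the words with $1\le\tau_u\le1+\mathcal T_M$.

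By Proposition 3, a product of $k$ such operators $\Psi_u$ has norm at most $\kappa_\varepsilon e^{-\varepsilon k/2}$. The difference of the two solutions solves the system for $\mathbf k'$ with zero initial data and an input bounded by $\Delta e^{at}\|\phi\|$. By (5),

$$
\|\Psi_u-\Psi_u'\|\le e^{3a(1+\mathcal T_M)}\Delta\le L\Delta .
$$

Since $e^{-\varepsilon/2}+\varepsilon/4\le1$, Proposition 1 shows that the products of the $\Psi'_u$ are bounded. Thus $\alpha^*(\mathbf k')\ge\alpha+\varepsilon$, and Proposition 5 gives both conclusions. ∎

## 4. Example

The method of [3] produces a quadratic functional $V$ on $W[-h,0]$ such that, for some $\mu_1>0$ and all $\phi$,

$$
V(\phi)\ge\mu_1|\phi(0)|^2,\qquad V(\Phi_T\phi)\le V(\phi)\quad(\mathcal T_m\le T\le\mathcal T_M), \tag{19}
$$

where $\Phi_T$ corresponds to the one-letter word $(T)$. We show that (19) can fail for a stable PI+RI loop with a first-order plant. Time is not rescaled in this section. Take

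$$
s=10^{-4},\quad A_p=sp_r,\quad B_p=C_p=1,\quad k_p=0,\quad k_i=1,\quad [\mathcal T_m,\mathcal T_M]=[\pi/2,\ \pi-s].
$$

System (3) becomes

$$
\dot x_p=sp_rx_p+x_i-p_rx_i(t_k),\qquad \dot x_i(t)=-x_p(t-h). \tag{20}
$$

**Proposition 7.** *For every sufficiently small $p_r>0$, there is $h_0>0$ such that the following holds for $0<h<h_0$. System (20) is uniformly exponentially stable, and so it is certified by Proposition 5. However, no quadratic functional satisfies (19).*

*Proof.* **1) Stability for $h=0$.** Let $G_T$ be the transition matrix of the delay-free system over a reset interval of length $T$. It depends smoothly on $p_r$. For $p_r=0$, it maps $\xi(\theta)=(\sin\theta,\cos\theta)$ to $\xi(\theta+T)$. With $U(X)=x_p^2+(1-p_r)x_i^2$, integration of (20) gives

$$
U(X(T))-U(X(0))=p_r\Big(2s\int_0^Tx_p^2-\big(x_i(T)-x_i(0)\big)^2\Big).
$$

For $X(0)=\xi(\psi-T/2)$, the right-hand side is $p_rf(\psi,T)+O(p_r^2)$, uniformly in $\psi$ and $T$, where

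$$
f(\psi,T)=s(T-\sin T\cos2\psi)-4\sin^2(T/2)\sin^2\psi\le\pi s-2\sin^2\psi .
$$

Consider $m=1000$ consecutive intervals and a unit initial state. Let $\psi_0,\dots,\psi_{m-1}$ be the phases at their midpoints for $p_r=0$. We claim that $\sum_k\sin^2\psi_k\ge1/2$. This is clear if one term is at least $1/2$.

Otherwise, each $\omega_k=\psi_k-k\pi$ lies in an interval $j\pi+(-\pi/4,\pi/4)$. The sequence $\omega_k$ decreases at each step by an amount in $[s,\pi/2]$, so the integer $j$ is the same for all $k$. Then

$$
\sum_k\sin^2\psi_k\ge\frac8{\pi^2}\sum_k(\omega_k-j\pi)^2\ge\frac8{\pi^2}\cdot\frac{s^2(m^3-m)}{12}>\frac12 .
$$

The change of $U$ over these intervals is thus at most $p_r(\pi sm-1)+O(p_r^2)$. This is at most $-p_r/2$ for small $p_r$. Hence the products of the $G_T$ decay geometrically, uniformly in the intervals.

**2) No quadratic Lyapunov function for $h=0$.** Suppose that a positive definite quadratic form $Q$ satisfies $Q(G_Tx)\le Q(x)$ for all $x$ and all $T$ in the range. Scale $Q$ so that $Q-U$ has zero trace. Then

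$$
(Q-U)(\xi(\theta))=\zeta_1\cos2\theta+\zeta_2\sin2\theta
$$

for some $\zeta\in\mathbb R^2$. With an absolute constant $C$, the assumed inequality gives

$$
p_rf(\psi,T)+2\sin T\,(\zeta_2\cos2\psi-\zeta_1\sin2\psi)\le C(p_r^2+p_r|\zeta|).
$$

Taking $T=\pi/2$ and maximizing the second term over $\psi$ shows that $|\zeta|=O(p_r)$. The choice $(\psi,T)=(\pi/2,\pi/2)$ then gives $\zeta_2\ge-p_r-O(p_r^2)$. The choice $(\psi,T)=(0,\pi-s)$ now gives

$$
s(\pi-2s)-2s\le O(p_r).
$$

The left-hand side is a positive constant, so this is impossible for small $p_r$.

Fix $p_r>0$ so small that Steps 1 and 2 apply and $G_{\pi/2}$, which is close to a quarter turn, has no real eigenvector.

**3) Stability for small $h$.** Let $h\le1$. On one reset interval, let $X$ solve (20), and let $X^0$ be the delay-free solution starting at $\phi(0)$. The difference $X-X^0$ solves the delay-free equation with the input $\Lambda_d(X(t-h)-X(t))$.

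By Gronwall's inequality, $\max_{[0,T]}|X|$ and $\int_0^T|\dot X|$ are $O(|\phi(0)|+\int_{-h}^0|\phi|)$. Splitting the integral of the input at $t=h$, we obtain

$$
\max_{[0,T]}|X-X^0|\le C\Big(h|\phi(0)|+\int_{-h}^0|\phi|\Big), \tag{21}
$$

with $C$ independent of $h$ and $T$. Thus $\Phi_T$ is within $2Ch$ of the operator $\phi\mapsto X^0_T$. By Step 1, products of the latter operators decay geometrically, with constants independent of $h$. Proposition 1 gives uniform exponential stability for small $h$.

**4) No quadratic functional for small $h$.** Suppose that (19) has a solution $V$ for a sequence of delays $h\to0$. For each such $h$, put

$$
\tilde V(\phi)=cV(\phi)+\int_{-h}^0|\phi|^2,
$$

and choose $c>0$ so that $\sup_{\phi\ne0}|\phi(0)|^2/\tilde V(\phi)=1$. Such a $c$ exists, because the supremum is continuous in $c$, tends to $0$ as $c\to\infty$, and tends to $\infty$ as $c\to0$.

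The function $Q_h(x)=\inf\{\tilde V(\phi):\phi(0)=x\}$ is a quadratic form with smallest eigenvalue $1$. Identify it with its matrix, and let $\mathcal D_h=\{x:Q_h(x)\le1\}$.

If $\tilde V(\phi)\le1$, then $|\phi(0)|\le1$ and $\int_{-h}^0|\phi|\le\sqrt h$. By (19) and (21),

$$
\tilde V(\Phi_T\phi)\le1+O(h),\qquad (\Phi_T\phi)(0)=G_T\phi(0)+O(\sqrt h).
$$

Hence $G_T\mathcal D_h$ lies within distance $O(\sqrt h)$ of $\mathcal D_h$.

Along a subsequence, $Q_h^{-1/2}$ converges to a matrix $R\ge0$ with $|R|=1$. The set $\{Rx:|x|\le1\}$ is then mapped into itself by every $G_T$. It is not a segment, since $G_{\pi/2}$ has no real eigenvector. So $R$ is invertible, and the form with matrix $R^{-2}$ contradicts Step 2. ∎

For these loops, no increase in the Legendre degree, and no refinement of the partition or of the looped functional, allows the method of [3] to prove stability.

## 5. Conclusions

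Uniform exponential stability of a PI+RI loop with a constant delay and reset intervals in a bounded range is equivalent to the feasibility of a member of an explicit family of finite LMIs. For a stable loop, these LMIs certify every nonnegative rate below the optimal one, at an order known in advance. When $\mathcal T_m>0$, their size is quasi-polynomial in the inverse of the accuracy.

The a priori constants are very large, and no numerical advantage over [3] at low order is claimed. For $\mathcal T_m=0$ the criterion remains exact, but only the size bound $\exp(\varepsilon^{-O(1)})$ has been proved. It remains open whether a quasi-polynomial bound holds in that case, and whether a polynomial one holds for $0<\mathcal T_m<\mathcal T_M$.
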